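\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newdefinition{rmk}{Remark}
\newproof{pf}{Proof}
\makeatletter
\def\ps@pprintTitle{%
 \let\@oddhead\@empty
 \let\@evenhead\@empty
 \let\@oddfoot\@empty
 \let\@evenfoot\@empty
}
\makeatother
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\begin{frontmatter}

\title{A Simple FPT Approximation Algorithm for Colorful Sum of Radii}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the colorful sum of radii problem, an $n$-point metric space is divided into classes $P_1,\dots,P_\omega$ with outlier bounds $m_1,\dots,m_\omega$ of total $m$. One seeks at most $k$ balls of minimum total radius that miss at most $m_i$ points of each $P_i$. Liu, Gutin, Xu and Zhang (2025) give a $(7+\varepsilon)$-approximation in time $O(n^{\omega^2}((k+m)\log(k/\varepsilon))^k)$ by solving a sequence of colorful $k$-center instances. We give a short, self-contained proof of their theorem that needs no $k$-center subroutine. It rests on the fact that among any $m_i+1$ points of $P_i$, one is covered by the optimal solution. The proof yields more: a deterministic $(2+\varepsilon)$-approximation in time $O(n\,(14(\mu+1)/\varepsilon)^k)$, where $\mu=\max_i m_i$, for any number of classes.
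\end{abstract}

\end{frontmatter}

\section{Introduction}
Center-based clustering asks for $k$ centers that represent a set of $n$ points well. The $k$-center objective charges only for the largest cluster radius, whereas the sum of radii objective charges for all of them. Without outliers, the sum of radii has a $(2+\varepsilon)$-approximation in FPT (fixed-parameter tractable) time with parameter $k$, due to Bandyapadhyay et al.~\cite{bls} and Chen et al.~\cite{chen}. One takes an uncovered point, guesses the radius of its optimal cluster, and opens a ball of twice that radius. Grandoni et al.~\cite{ggy} improve this to an FPT approximation scheme.

Colorful clustering, introduced by Bandyapadhyay et al.~\cite{bipv}, permits outliers but bounds their number separately in each of $\omega$ classes, so that no class is sacrificed for the others. For constant $\omega$, Anegg et al.~\cite{anegg} and Jia et al.~\cite{jia} use linear programming to approximate colorful $k$-center within factors $4$ and $3$, respectively. Chekuri et al.~\cite{chekuri} approximate the colorful sum of radii within $O(\log\omega)$. For a single class, Feng et al.~\cite{feng} obtain a polynomial-time approximation scheme by dynamic programming over recursive partitions. Gadekar~\cite{gadekar} studies a different problem of a similar name, in which the colors constrain the centers and there is one outlier bound.

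The closest work is that of Liu et al.~\cite{liu}, who give two algorithms for the colorful sum of radii. The first treats each of the $m$ outliers as an extra ball of radius zero. It has ratio $2+\varepsilon$, but the exponent in its running time is $k+m$. Their main theorem lowers the exponent to $k$, with ratio $7+\varepsilon$. To place each ball, they run the algorithm of Jia et al.\ on a residual instance and guess whether the next optimal center is assigned to an old center, to a new center, or to an outlier.

\paragraph{Our contributions} We show that the exponent $k$ can be reached directly and at no loss in the ratio. Given some balls, consider the class $P_i$ that requires their largest common enlargement, and take its $m_i+1$ points farthest from the balls. One of these points lies in an optimal cluster. If we have no center in that cluster yet, the point is a good next center. If we have one, a small enlargement already makes the balls feasible. This argument replaces the $k$-center subroutine, the residual instances and the randomization of~\cite{liu}. Applied with all radii equal to zero, it also gives the initial estimate of the optimum, for which~\cite{liu} again needs colorful $k$-center.

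The individual ingredients are familiar. Doubled balls come from~\cite{bls,chen} and are used in~\cite{liu}. Farthest-point selection is due to Gonzalez~\cite{gonzalez}, and Ding et al.~\cite{ding} sample among the $(1+\varepsilon)m$ farthest points for $k$-center with a relaxed outlier bound. Branching on a small set that must contain a good element is the textbook method for Hitting Set. Estimating the optimum from a solution with equal radii follows~\cite{carta,liu}, and rounding to a total of $O(k/\varepsilon)$ units appears, for example, in~\cite{ggy}. What we add is their combination into one search of depth $k$ that respects every outlier bound exactly.

\section{Preliminaries}
An instance consists of a set $P$ of $n$ points with a metric $d$, a partition of $P$ into nonempty classes $P_1,\dots,P_\omega$, an integer $1\le k\le n$, and nonnegative integers $m_1,\dots,m_\omega$. Put $m=\sum_i m_i$ and $\mu=\max_i m_i$. We assume that $|P_i|>m_i$ for some $i$, since otherwise nothing has to be covered.

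For $c\in P$ and $r\ge0$, let $B(c,r)=\{p\in P: d(p,c)\le r\}$. A \emph{family} $\cB$ is a list of balls, each given by its center and radius, with repetitions allowed. Its \emph{cost} is the sum of its radii. It is \emph{feasible} if it has at most $k$ balls and leaves at most $m_i$ points of each $P_i$ uncovered. The colorful sum of radii problem asks for a feasible family of minimum cost. This is equivalent to the formulation by assignments in~\cite{liu}: keep the largest ball at each center, add balls of radius zero until there are $k$ centers, and assign each covered point to a ball containing it.

Fix an optimal family $B_j^*=B(c_j^*,r_j^*)$, $j\in[k]$, and let $\OPT=\sum_j r_j^*$. By the triangle inequality, any two points of $B_j^*$ are at distance at most $2r_j^*$.

Distance evaluations and arithmetic operations take unit time, and logarithmic factors in running times are taken to be at least $1$. The only outside result we use is that the $s$ largest of $N$ numbers can be found deterministically in time $O(N)$, for any $s\le N$~\cite{blum}.

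\section{$(2+\varepsilon)$-approximation with time exponential in $k$}
We prove the following theorem.

\begin{theorem}\label{thm:main}
For every $0<\varepsilon\le1$, the colorful sum of radii problem has a deterministic $(2+\varepsilon)$-approximation algorithm with running time $O\big(n\,(14(\mu+1)/\varepsilon)^k\big)$.
\end{theorem}

The main theorem of Liu et al.\ follows at once, together with its general form.

\begin{corollary}[Theorems 3 and 4 of~\cite{liu}]\label{cor}
For every $\varepsilon>0$, the colorful sum of radii can be approximated within $7+\varepsilon$ in time $O(n^{\omega^2}((k+m)\log(k/\varepsilon))^k)$. If colorful $k$-center can be approximated within $\beta$ in time $T(n,\omega)$, then the colorful sum of radii can be approximated within $2\beta+1+\varepsilon$ in time $O(T(n,\omega)((k+m)\log(k/\varepsilon))^k)$.
\end{corollary}
\begin{pf}
Since $\mu+1\le k+m$, Theorem~\ref{thm:main} with accuracy parameter $1$ gives a $3$-approximation in time $O(n\,14^k(k+m)^k)$. We have $14^k=O(\log^k(k/\varepsilon))$, because the logarithm exceeds $14$ for all large $k$. Finally, $3\le2\beta+1$, $n\le n^{\omega^2}$, and $T(n,\omega)=\Omega(n)$, the time needed to read the points.
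\qed
\end{pf}

Section~\ref{sub1} shows how to complete a partial solution and where to look for its next center. Section~\ref{sub2} states the algorithm, and Section~\ref{sub3} proves Theorem~\ref{thm:main}.

\subsection{Bridging partial and feasible solutions}\label{sub1}
The \emph{excess} of a point $p$ over a family $\cB$ is the amount by which the radii must grow to cover $p$:
\[
x_{\cB}(p)=\min_{B(c,r)\in\cB}\max\{0,\,d(p,c)-r\},
\]
with $x_\emptyset(p)=\infty$. For each class with $|P_i|>m_i$, let $W_i$ consist of $m_i+1$ points of $P_i$ of largest excess, and let $g_i$ be the smallest excess in $W_i$. Choose such a class with $g_i$ maximum, and define the \emph{gap} $g(\cB)=g_i$ and the \emph{witness set} $W(\cB)=W_i$. All ties are broken arbitrarily. For $\cB\ne\emptyset$, let $\cB^+$ be obtained by adding $g(\cB)$ to every radius of $\cB$.

\begin{lemma}\label{lem:gap}
\emph{(a)} If $1\le|\cB|\le k$, then $\cB^+$ is feasible.
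\emph{(b)} For every family $\cB$, some $p\in W(\cB)$ lies in an optimal ball and satisfies $x_{\cB}(p)\ge g(\cB)$.
\end{lemma}
\begin{pf}
(a) Let $|P_i|>m_i$. A point of $P_i$ missed by $\cB^+$ has excess greater than $g(\cB)\ge g_i$, and $P_i$ has at most $m_i$ such points.

(b) The set $W(\cB)$ consists of $m_i+1$ points of one class $P_i$, all of excess at least $g(\cB)$. The optimal family misses at most $m_i$ of them.
\qed
\end{pf}

\subsection{Main algorithm}\label{sub2}
The procedure \textsc{Search} tries each witness as the next center. Radii are multiples of a unit $\delta$, and the \emph{budget} $b$ is the number of units still available. Algorithm~\ref{alg} runs the search once with budget zero to estimate $\OPT$, and then with $k+2$ candidate units.

\begin{algorithm}[htbp]
\caption{Main algorithm}\label{alg}
\begin{algorithmic}[1]
\Procedure{Search}{$\cB,\delta,b$}
  \State \textbf{if} $\cB\ne\emptyset$ \textbf{then} record $\cB^+$
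  \If{$|\cB|<k$}
    \For{$p\in W(\cB)$ and $t\in\{0,1,\dots,b\}$}
      \State \textsc{Search}($\cB$ with $B(p,t\delta)$ appended, $\delta$, $b-t$)
    \EndFor
  \EndIf
\EndProcedure
\Statex
\State Run \textsc{Search}$(\emptyset,0,0)$, and let $U$ be the least cost recorded
\For{$\ell=0,1,\dots,k+1$}
  \State $L\gets U/2^\ell$; run \textsc{Search}$(\emptyset,\ \varepsilon L/k,\ \lfloor4k/\varepsilon\rfloor)$
\EndFor
\State \Return the cheapest recorded family
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}\label{sub3}
Both stages of the algorithm are analyzed by the same lemma.

\begin{lemma}\label{lem:search}
Let $\delta,\gamma\ge0$, and let $t_1,\dots,t_k$ be nonnegative integers with sum at most $b$ such that
\[
0\le 2r_j^*-t_j\delta\le\gamma\qquad\text{for all }j\in[k].
\]
Then \textup{\textsc{Search}}$(\emptyset,\delta,b)$ records a family of cost at most $2\,\OPT+k\gamma$.
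\end{lemma}
\begin{pf}
Say that a call is \emph{faithful} if its balls can be labeled with distinct indices from $[k]$ so that
\begin{itemize}
\item the ball labeled $j$ has its center in $B_j^*$ and has radius $t_j\delta$, and
\item the budget of the call is at least the sum of $t_j$ over the unused labels $j$.
\end{itemize}
The initial call is faithful. Take a faithful call whose family $\cB$ has the most balls. Let $p\in W(\cB)$ be given by Lemma~\ref{lem:gap}(b), say $p\in B_j^*$.

If the label $j$ were unused, then $|\cB|<k$ and the budget would be at least $t_j$. The branch $(p,t_j)$ would then be a faithful call with more balls. Hence $\cB$ contains a ball $B(c,t_j\delta)$ with $c\in B_j^*$. As $d(p,c)\le2r_j^*$, we get
\[
g(\cB)\le x_{\cB}(p)\le2r_j^*-t_j\delta\le\gamma .
\]
So this call records $\cB^+$, whose cost is at most $\sum_{h=1}^k t_h\delta+k\gamma\le2\,\OPT+k\gamma$.
\qed
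\end{pf}

\begin{lemma}\label{lem:ratio}
Algorithm~\ref{alg} returns a feasible family of cost at most $(2+\varepsilon)\OPT$.
\end{lemma}
\begin{pf}
Every recorded family is feasible by Lemma~\ref{lem:gap}(a). Applying Lemma~\ref{lem:search} to the first search, with all $t_j=0$ and $\gamma=2\,\OPT$, gives
\[
\OPT\le U\le(2k+2)\OPT\le2^{k+1}\OPT .
\]
If $\OPT=0$, we are done. Otherwise some iteration has $\OPT/2<L\le\OPT$. For its unit $\delta=\varepsilon L/k$, put $t_j=\lfloor2r_j^*/\delta\rfloor$ and $\gamma=\delta$. The integer $\sum_jt_j$ is at most $2\,\OPT/\delta<4k/\varepsilon$, so Lemma~\ref{lem:search} yields a recorded family of cost at most $2\,\OPT+\varepsilon L\le(2+\varepsilon)\OPT$.
\qed
\end{pf}

It remains to bound the running time. In a search with initial budget $b\le4k/\varepsilon$, a call at depth $h\le k$ is determined by $h$ choices of a witness and by $h$ nonnegative integers with sum at most $b$. The number of calls at depth $h$ is therefore at most
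\[
(\mu+1)^h\binom{b+h}{h}\le(\mu+1)^k\binom{b+k}{k}\le\left(\frac{5e(\mu+1)}{\varepsilon}\right)^{k},
\]
where we used $\binom{b+k}{k}\le(e(b+k)/k)^k$ and $b+k\le5k/\varepsilon$. Each call computes the excesses in time $O(kn)$, and then its gap and witnesses in time $O(n)$ by selection within each class. There are $k+3$ searches with $k+1$ depths each, so the total time is $O(k^3n\,(5e(\mu+1)/\varepsilon)^k)$. Since $5e<14$, this is $O(n\,(14(\mu+1)/\varepsilon)^k)$, which completes the proof of Theorem~\ref{thm:main}.

\begin{rmk}[Dependence on the outlier bounds]
For fixed $\varepsilon$ we have $(14/\varepsilon)^k=O(\log^k(k/\varepsilon))$. Thus Theorem~\ref{thm:main} also implies the other result of~\cite{liu}, a $(2+\varepsilon)$-approximation in time $O(n^2\log^k(k/\varepsilon)(k+m)^{k+m})$. As in the main theorem of~\cite{liu}, the outlier bounds leave the exponent but remain in the base, so the algorithm is FPT in $k$ and $\mu$ jointly.
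\end{rmk}

\end{document}
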